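# A $(2+o(1))\ln\ln k$-approximation for Linear $k$-Cut and a matching integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear $k$-cut problem we are given a node-weighted directed graph with an ordered list of $k$ terminals. We have to delete non-terminal nodes of least total weight so that no terminal can reach a later one. Bérczi, Chandrasekaran, Király and Madan showed that for $k=3$ the best approximation factor under the Unique Games Conjecture (UGC) is $\sqrt2$. For general $k$, the published bounds were $2(1-1/k)$ and $\lceil\log_2k\rceil$.

We determine the best factor asymptotically, including its leading constant. We give a deterministic approximation algorithm with factor $2\ln\ln k+2\ln\ln\ln k+O(1)$, and we prove that the distance-based LP has integrality gap at least $2\ln\ln k-O(1)$. Assuming UGC and $\mathrm P\ne\mathrm{NP}$, the second bound is also an inapproximability factor for every large fixed $k$. We also obtain a $1.746$-approximation for $k=4$.

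## 1 Introduction

We study the approximability of the linear $k$-cut problem as a function of $k$. An instance of Node-Lin-$k$-Cut consists of a directed graph $D=(V,E)$, distinct terminals $s_1,\dots,s_k\in V$, and non-negative weights $w$ on the other nodes. A set $U$ of non-terminal nodes is *feasible* if $D-U$ has no path from $s_i$ to $s_j$ for any $i<j$. We seek a feasible set of minimum weight, and we assume that a feasible set exists.

For $x\in\mathbb R_+^V$, let $\mathsf{dist}_x(u,v)$ be the least total $x$-value of the nodes on a path from $u$ to $v$, both ends included. It is $\infty$ if there is no such path. The standard relaxation is
$$
\min\Big\{w^Tx:\ x\in\mathbb R_+^V,\quad x_{s_i}=0\ \ \forall i,\quad \mathsf{dist}_x(s_i,s_j)\ge1\ \ \forall i<j\Big\}.\tag{Distance-LP}
$$
We write $\alpha_k$ for its integrality gap. This is the supremum, over instances with $k$ terminals, of the ratio between the integral and the fractional optimum.

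### 1.1 Motivations

**From three terminals to many.** Erbacher et al. [8] introduced linear cuts to model the placement of security mediators, and gave an algorithm parameterized by the solution size. Bérczi, Chandrasekaran, Király and Madan [2] proved that $\alpha_3=\sqrt2$ and gave a matching algorithm. For general $k$ they record the bounds
$$2(1-1/k)\le\alpha_k\le\lceil\log_2k\rceil .$$
The lower bound comes from node multiway cut, and the upper bound from repeatedly halving the list of terminals. They ask whether $\alpha_k$ is bounded. The global variant, in which the terminals may be chosen freely, behaves differently: Cong, Xu and Yu [7] solve its edge-weighted form in polynomial time for every fixed $k$.

**Skew multicut and network coding.** In Skew-Multicut there are sources $p_1,\dots,p_{k-1}$ and sinks $q_1,\dots,q_{k-1}$, and arcs must be deleted so that $p_i$ cannot reach $q_j$ for $i\le j$. This problem is equivalent to both the node-weighted and the edge-weighted linear $k$-cut problem [2]. The reductions only split nodes, subdivide arcs and attach new terminals, and they preserve the integral and the fractional optimum. Hence our results apply to all three problems. Chekuri et al. [5] used the integrality gap of Skew-Multicut to bound the advantage of network coding over routing under delay constraints. Chekuri and Madan [6, Question 1] asked for the approximability of the problem.

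**Gaps and hardness.** Chekuri and Madan [6, Theorem 1.2] proved the following, assuming UGC and $\mathrm P\neq\mathrm{NP}$. Fix a bipartite demand graph, with all demands directed from one side to the other, and let $\alpha$ be the worst integrality gap of directed multicut with these demands. Then that problem has no efficient $(\alpha-\epsilon)$-approximation for any $\epsilon>0$. Applied to Skew-Multicut, this rules out an efficient $(\alpha_k-\epsilon)$-approximation for Node-Lin-$k$-Cut for every fixed $k$. A proof of UGC appears in the recent preprint [11]. We do not rely on it, and we keep the assumption explicit.

### 1.2 Results

Our main theorem is the counterpart, for large $k$, of the tight bound in [2].

**Theorem 1.1.** *As $k\to\infty$,*
$$2\ln\ln k-O(1)\ \le\ \alpha_k\ \le\ 2\ln\ln k+2\ln\ln\ln k+O(1).$$
*The upper bound is achieved by a deterministic polynomial-time algorithm for Node-Lin-$k$-Cut, with $k$ part of the input. Assuming UGC and $\mathrm P\ne\mathrm{NP}$, there is an absolute constant $C$ such that, for every sufficiently large fixed $k$, the problem has no efficient $(2\ln\ln k-C)$-approximation.*

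The hardness statement follows from the lower bound on $\alpha_k$ and the theorem of [6]. We outline the proofs of the two bounds.

**Approximation.** The halving algorithm pays the LP value at each of its $\log_2k$ levels. We instead set the median terminal aside, grow an out-ball around the earlier terminals and an in-ball around the later ones, and recurse inside the two balls. The nodes outside both balls leave the recursion, and their LP value pays for almost all of the cut. Ball growing goes back to work on multicut [9]. Truncated exponential radii were used by Bartal [1], and pairs of out-balls and in-balls by Seymour [12]. Our way of integrating over the length of a node is taken from [2].

**Inapproximability.** Our instances discretize a thin slab over a rectangle, with the terminals attached along one side. In the limit, a feasible set becomes a stack of Lipschitz surfaces, and surfaces that coincide are paid for only once. We bound the cost of every such stack by assigning a vector field to each terminal and applying the divergence theorem. This is the method of paired calibrations of Lawlor and Morgan [10]. Related flow certificates were recently used for undirected multiway cut by Chakarov and Makarychev [4] and by Brakensiek et al. [3]. Our contribution is a directed instance, together with fields for it, that loses nothing in the leading constant.

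Theorem 1.1 says nothing about small $k$. For the first case left open by [2], we improve on the factor $2$.

**Theorem 1.2.** *Node-Lin-$4$-Cut has a deterministic polynomial-time $1.746$-approximation, and $\alpha_4<1.746$.*

We do not determine $\alpha_k$ exactly for any $k\ge4$. We also leave open whether the term $2\ln\ln\ln k$ is needed.

**Organization.** Sections 2 and 3 prove the upper and the lower bound of Theorem 1.1. Section 4 proves Theorem 1.2.

## 2 A $(2+o(1))\ln\ln k$-approximation algorithm for Node-Lin-$k$-Cut

Let $x$ be an optimal solution to Distance-LP. It can be found in polynomial time, using shortest paths for separation. For $Z\subseteq V$, put $\mathrm{vol}(Z):=\sum_{v\in Z}w_vx_v$, where terminals contribute $0$. For a set $T$ of terminals, let $\mathsf{dist}_x(T,v):=\min_{t\in T}\mathsf{dist}_x(t,v)$, which is $\infty$ if $T=\emptyset$. For $\theta\ge0$, define
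$$
\begin{aligned}
B^{out}(T,\theta)&:=\{v:\mathsf{dist}_x(T,v)\le\theta\},\\
S^{out}(T,\theta)&:=\{v:\mathsf{dist}_x(T,v)-x_v\le\theta<\mathsf{dist}_x(T,v)\}.
\end{aligned}
$$
Define $B^{in}(T,\theta)$ and $S^{in}(T,\theta)$ in the same way, using distances to $T$. As $\theta$ varies, these sets change at only $O(|V|)$ values, and these values are easy to list.

**Claim 2.1.** *The sets $S^{out}(T,\theta)$ and $S^{in}(T,\theta)$ contain no terminals. A path that starts in $B^{out}(T,\theta)$ and avoids $S^{out}(T,\theta)$ lies in $B^{out}(T,\theta)$. A path that ends in $B^{in}(T,\theta)$ and avoids $S^{in}(T,\theta)$ lies in $B^{in}(T,\theta)$.*

*Proof.* The first statement holds because $x$ vanishes on terminals. If $u\to v$ is an arc and $u\in B^{out}(T,\theta)$, then $\mathsf{dist}_x(T,v)-x_v\le\mathsf{dist}_x(T,u)\le\theta$. Thus $v\in B^{out}(T,\theta)\cup S^{out}(T,\theta)$. This gives the second statement, and the third is symmetric. □

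Let $h:=\lfloor\log_2k\rfloor$, and let $F$ be the least positive integer with $e^{F/2}\ge1+hF$. Put $f_i:=F+i/h$ for $0\le i\le h$. We call the following procedure on the whole instance with $i=h$. Distances and balls are always computed in the current graph $D'$.

> **Recursive Ball-Cut Algorithm**
>
> **Input:** an induced subgraph $D'=(V',E')$, its terminals $t_1,\dots,t_q$ in their original order, and an integer $i\ge0$ with $q<2^{i+1}$.
>
> 1. If $q\le1$, return $\emptyset$.
> 2. Let $j:=\lceil q/2\rceil$, $T^-:=\{t_1,\dots,t_{j-1}\}$ and $T^+:=\{t_{j+1},\dots,t_q\}$.
> 3. For $\theta\in[0,1/2)$, let $L_\theta:=B^{out}(T^-,\theta)$, $R_\theta:=B^{in}(T^+,\theta)$ and $K_\theta:=S^{out}(T^-,\theta)\cup S^{in}(T^+,\theta)$.
> 4. Choose $\theta$ minimizing $w(K_\theta)+f_{i-1}\big(\mathrm{vol}(L_\theta)+\mathrm{vol}(R_\theta)\big)$.
> 5. Recurse on $(D'[L_\theta],T^-,i-1)$ and $(D'[R_\theta],T^+,i-1)$. Return the union of the two outputs and $K_\theta$.

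**Lemma 2.1.** *The algorithm returns a feasible set in polynomial time.*

*Proof.* Distances do not decrease in induced subgraphs, so $x$ is feasible for every subinstance. Hence the terminals in $L_\theta$ are exactly those of $T^-$, and the terminals in $R_\theta$ are exactly those of $T^+$. Also $|T^-|,|T^+|\le\lfloor q/2\rfloor<2^i$. So the recursive calls are valid. There are $O(k)$ calls, and each examines $O(|V|)$ radii.

Consider a path in $D'$ from $t_a$ to $t_b$, where $a<b$, that avoids $K_\theta$. We have $a<j$ or $b>j$. By Claim 2.1, the path lies in $D'[L_\theta]$ in the first case and in $D'[R_\theta]$ in the second. By induction, it meets the output of the corresponding call. □

The approximation factor rests on the following estimate for a single call.

**Lemma 2.2.** *For every $f>0$, some $\theta\in[0,1/2)$ satisfies*
$$w(K_\theta)+f\big(\mathrm{vol}(L_\theta)+\mathrm{vol}(R_\theta)\big)\le f^+\,\mathrm{vol}(V'),\qquad\text{where } f^+:=f+\frac{f}{e^{f/2}-1}.$$

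*Proof.* Choose $\theta$ with density $\pi(z):=fe^{fz}/(e^{f/2}-1)$ on $[0,1/2)$ and $\pi(z):=0$ elsewhere. Put $\psi(z):=\pi(z)+f\Pr(\theta\ge z)$. For $0\le z<1/2$,
$$\psi(z)=\frac{fe^{fz}+f(e^{f/2}-e^{fz})}{e^{f/2}-1}=f^+,$$
while $\psi(z)=0$ for $1/2\le z\le\infty$.

Fix a non-terminal node $v\in V'$, and let $a:=\mathsf{dist}_x(T^-,v)$ and $b:=\mathsf{dist}_x(v,T^+)$. Then $a,b\ge x_v$. Moreover $a+b-x_v\ge1$, since every walk from $T^-$ to $T^+$ has length at least $1$. By the definitions,
$$
\begin{aligned}
\Pr\big(v\in S^{out}(T^-,\theta)\big)+fx_v\Pr(v\in L_\theta)&\le\int_0^{x_v}\psi(a-y)\,\mathrm dy,\\
\Pr\big(v\in S^{in}(T^+,\theta)\big)+fx_v\Pr(v\in R_\theta)&\le\int_0^{x_v}\psi(b-x_v+y)\,\mathrm dy.
\end{aligned}
$$
For each $y$, the two arguments of $\psi$ add up to at least $1$. So one of the two integrands vanishes, and the right-hand sides add up to at most $f^+x_v$. Multiplying by $w_v$ and summing over $v$ proves the required inequality in expectation. □

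**Theorem 2.1.** *The output has weight at most $(F+1)\,w^Tx$, and $F\le2\ln\ln k+2\ln\ln\ln k+O(1)$.*

*Proof.* We show by induction that a call with parameter $i$ returns a set of weight at most $f_i\,\mathrm{vol}(V')$. This is clear if $q\le1$, which covers $i=0$. Otherwise, by induction, the weight is at most the quantity minimized in Step 4. By Lemma 2.2, this quantity is at most $f_{i-1}^+\mathrm{vol}(V')$. The function $f/(e^{f/2}-1)$ is decreasing, and it is at most $1/h$ at $f=F$. Therefore $f_{i-1}^+\le f_i$, which completes the induction. Finally, $f_h=F+1$.

For $F_0:=\lceil2\ln h+2\ln\ln h+4\rceil$ and large $h$, we have $e^{F_0/2}\ge e^2h\ln h\ge1+hF_0$. Thus $F\le F_0$, which gives the bound on $F$. □

## 3 Integrality Gap

**Theorem 3.1.** *The integrality gap of Distance-LP satisfies $\alpha_k\ge2\ln\ln k-O(1)$.*

We fix a sufficiently large $k$, construct a sequence of $k$-terminal instances $D_M$, and let $M\to\infty$. The constants hidden in $O(\cdot)$ are absolute.

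### 3.1 Gap Instance Construction

Set
$$H:=\sqrt{\ln k},\qquad a_i:=2(i-1)e^H\ \ (1\le i\le k),\qquad W:=a_k,\qquad\Lambda:=\ln W,\qquad\delta:=\frac1{\ln\ln k}.$$
Then $\ln k+H\le\Lambda\le\ln k+H+1$. Since $k$ is large,
$$H\ge3\ln(1+\Lambda)+13.\tag{1}$$
Let $\Omega:=[0,W]\times[0,\Lambda]$, and write its points as $p=(u,\lambda)$. It helps to think of $s_i$ as located at $(a_i,0)$, and of $(u,\lambda)$ as the position $u$ viewed at scale $e^\lambda$.

For $\lambda,\sigma\ge0$, define
$$\omega(\lambda):=\frac1{\ln(\lambda+H)},\qquad\rho(\sigma):=\sigma+3\ln(1+\sigma)+12,\qquad G(\sigma):=\int_0^\sigma\frac{\mathrm dy}{\rho(y)}.$$
We have $0\le\frac1{1+y}-\frac1{\rho(y)}\le\frac{11+3\ln(1+y)}{(1+y)^2}$, and the last function has integral $14$ over $[0,\infty)$. Hence
$$\ln(1+\sigma)-14\le G(\sigma)\le\ln(1+\sigma).\tag{2}$$
We define one potential $\phi_i$ for each pair of consecutive terminals. For $1\le i\le k-1$, let $\phi_i(u,\lambda):=\phi(u-a_i-e^H,\lambda)$, where
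$$
\phi(r,\lambda):=\begin{cases}\operatorname{sgn}(r)\,G(\ln|r|-\lambda)\,\omega(\ln|r|)&\text{if }|r|>e^\lambda,\\0&\text{otherwise.}\end{cases}
$$
Thus $|\phi_i|$ grows doubly logarithmically, up to the factor $\omega$, on *both* sides of the midpoint of $a_i$ and $a_{i+1}$. This is the source of the constant $2$.

The functions $\phi_i$ are Lipschitz on $\Omega$. For $p,q\in\Omega$, put
$$d(p,q):=\max\Big\{0,\ \max_{i}\big(\phi_i(q)-\phi_i(p)\big)\Big\}.$$
The function $d$ satisfies the triangle inequality, and $d(p,q)\le C_k\|p-q\|$ for a constant $C_k$ depending only on $k$.

Divide $\Omega$ into an $M\times M$ grid of congruent cells, and let $\Omega_M$ be the set of their lower left corners. Besides the terminals, $D_M$ has the following nodes and arcs.

- **Junctions.** There is a node $(p,t)$ for every $p\in\Omega_M$ and $t\in\{0,\delta/M,2\delta/M,\dots,\delta\}$.
- **Links.** For every junction $(p,t)$ with $t<\delta$, there is a node $v_{p,t}$ with arcs $(p,t)\to v_{p,t}\to(p,t+\delta/M)$. Its weight is the integral of $\omega(\lambda)$ over the cell of $p$.
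- **Free arcs.** There is an arc $(p,t)\to(q,t')$ between distinct junctions whenever $t-t'\ge d(p,q)$.
- **Terminal arcs.** For every junction $(p,t)$ with $p=(u,0)$ and every $i$, there is an arc $s_i\to(p,t)$ if $u\le a_i$, and an arc $(p,t)\to s_i$ if $u\ge a_i$.

Every junction receives a weight larger than the total weight of the links.

### 3.2 Proof of Gap

Let $Y:=1-15/\ln H$ and $I:=\int_0^\Lambda\omega(\lambda)\,\mathrm d\lambda$. Since $k$ is large, $2Y-\delta>0$. We first bound the fractional optimum.

**Lemma 3.1.** *Distance-LP on $D_M$ has a feasible solution that is supported on the links and has value $\delta WI/(2Y-\delta)$.*

*Proof.* Give every link the value $\frac{\delta}{M(2Y-\delta)}$. Each cell has $M$ links, so the objective value is as stated.

Any path from a terminal to a later one has a subpath of the same kind with no internal terminals. Consider such a subpath, from $s_i$ to $s_j$. Its first junction lies over a point $(u,0)$ with $u\le a_i$. Its last junction lies over a point $(u',0)$ with $u'\ge a_j\ge a_i+2e^H$. For $\ell\ge H$, inequality (2) gives
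$$G(\ell)\,\omega(\ell)\ge\frac{\ln\ell-14}{\ln(2\ell)}\ge Y.$$
Consequently $\phi_i(u,0)\le-Y$ and $\phi_i(u',0)\ge Y$.

The quantity $\phi_i(p)+t$ therefore increases by at least $2Y-\delta$ from the first junction to the last. It does not increase along a free arc, and it increases by $\delta/M$ across a link. So the subpath has at least $M(2Y-\delta)/\delta$ links, and its length is at least $1$. □

In particular, the set of all links is feasible, so optimal integral solutions contain only links. Let $\mathrm{OPT}_M$ denote their weight.

**Lemma 3.2.** $\ \liminf_{M\to\infty}\mathrm{OPT}_M\ge\delta W(\ln k-6)$.

We prove Lemma 3.2 in two steps. We first pass to a continuous object, and then bound the cost of that object. Call a sequence of functions $\tau_0,\dots,\tau_k:\Omega\to\mathbb R$ a *stack* if

- **(S1)** $0=\tau_0\le\tau_1\le\dots\le\tau_k=\delta$;
- **(S2)** $\tau_i(p)-\tau_i(q)\le d(p,q)$ for all $i$ and all $p,q\in\Omega$;
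- **(S3)** $\tau_{i-1}(u,0)=0$ and $\tau_{i+1}(u,0)=\delta$ whenever $1\le i\le k-1$ and $a_i<u<a_{i+1}$.

By (S2), the functions of a stack are Lipschitz. Let $N(p)$ be the number of *distinct* values among $\tau_1(p),\dots,\tau_{k-1}(p)$ that lie in the open interval $(0,\delta)$. The function $N$ is lower semicontinuous, hence measurable. The *cost* of the stack is $\int_\Omega\omega(\lambda)N(u,\lambda)\,\mathrm du\,\mathrm d\lambda$.

**Lemma 3.3.** *Some stack has cost at most $\liminf_{M\to\infty}\mathrm{OPT}_M$.*

**Lemma 3.4.** *Every stack has cost at least $\delta W(\Lambda-H-6)$.*

Since $\Lambda-H\ge\ln k$, these two lemmas imply Lemma 3.2.

*Proof of Lemma 3.3.* Let $U$ be an optimal solution in $D_M$. For $1\le i\le k-1$ and $p\in\Omega_M$, let $\tau_i^M(p)$ be the largest $t$ such that $(p,t)$ is reachable from $\{s_1,\dots,s_i\}$ in $D_M-U$. If there is no such $t$, let $\tau_i^M(p):=0$. Put $\tau_0^M:=0$ and $\tau_k^M:=\delta$.

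These functions satisfy (S1) on $\Omega_M$. They also satisfy (S3) there. Indeed, if $a_i<u<a_{i+1}$, then every junction over $(u,0)$ has an arc from $s_{i+1}$. It also has an arc to $s_i$, so it is not reachable from $s_1,\dots,s_{i-1}$. The free arcs give
$$\tau_i^M(q)\ge\tau_i^M(p)-d(p,q)-\delta/M\qquad(p,q\in\Omega_M).\tag{3}$$

Define $N^M(p)$ from the functions $\tau_i^M$ in the same way as $N(p)$. If $\tau_i^M(p)=t\in(0,\delta)$, then $v_{p,t}\in U$. So $U$ contains at least $N^M(p)$ links over $p$. For $p\in\Omega$, let $[p]_M$ be the lower left corner of a cell containing $p$. We obtain
$$\mathrm{OPT}_M\ge\int_\Omega\omega(\lambda)\,N^M([p]_M)\,\mathrm dp.\tag{4}$$

For $q\in\Omega$, put $\hat\tau_i^M(q):=\max_{p\in\Omega_M}\big(\tau_i^M(p)-d(p,q)\big)$. By the triangle inequality, these functions satisfy (S2), so they are $C_k$-Lipschitz. By (3), we have $\tau_i^M\le\hat\tau_i^M\le\tau_i^M+\delta/M$ on $\Omega_M$.

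Take a subsequence along which $\mathrm{OPT}_M$ tends to its lower limit. By the Arzelà–Ascoli theorem, there is a further subsequence along which every $\hat\tau_i^M$ converges uniformly to a function $\tau_i$. Along it, $\tau_i^M([p]_M)\to\tau_i(p)$ for every $p\in\Omega$. Hence the limits form a stack.

Values that are distinct and lie in $(0,\delta)$ in the limit have the same properties for all large $M$ in the subsequence. Thus $N(p)\le\liminf N^M([p]_M)$ along the subsequence. Fatou's lemma and (4) finish the proof. □

For Lemma 3.4, we assign a vector field to each terminal. For $|z|\ge1$, let $\eta(z):=(1+\ln|z|)^{-2}$, so that $\int_1^\infty\eta(z)\,\mathrm dz/z=1$. Define Lipschitz functions $A,B:\mathbb R\to\mathbb R$ by $A(0)=B(0)=0$ and
$$
\big(A'(z),B'(z)\big):=\begin{cases}(1,\ 0)&\text{if }|z|<1,\\[2pt]\Big(-\eta(z),\ \dfrac{1+\eta(z)}z\Big)&\text{if }|z|>1.\end{cases}
$$
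If $Z\ge1$ and $|z|\le Z$, then
$$|A(z)|\le1+\int_1^Z\eta(y)\,\mathrm dy\qquad\text{and}\qquad0\le B(z)\le1+\ln Z.\tag{5}$$
For $1\le j\le k$, let
$$z_j:=(u-a_j)e^{-\lambda},\qquad X_j(u,\lambda):=\big(e^\lambda A(z_j),\,-B(z_j)\big).$$
Each $X_j$ is Lipschitz on $\Omega$. Almost everywhere,
$$\operatorname{div}X_j=A'(z_j)+z_jB'(z_j)=1.\tag{6}$$

The next claim is the central estimate. Its bound does not depend on how far apart $i$ and $j$ are, and this allows coinciding surfaces to be charged only once.

**Claim 3.1.** *At almost every $(u,\lambda)\in\Omega$, we have*
$$\nabla\phi_m\cdot(X_i-X_j)\le\omega(\lambda)\qquad\text{for all }1\le m\le k-1\text{ and }1\le i<j\le k.$$

*Proof.* Let $r:=u-a_m-e^H$. We ignore the null set on which $|r|=e^\lambda$. If $|r|<e^\lambda$, then $\nabla\phi_m=0$ and there is nothing to prove.

Suppose that $r>e^\lambda$. Write $\ell:=\ln r$, $\sigma:=\ell-\lambda$ and $\rho:=\rho(\sigma)$, and note that $0<\sigma\le\ell\le\Lambda$. Using $\omega'(\ell)=-\omega(\ell)^2/(\ell+H)$, we compute
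$$-\partial_\lambda\phi_m=\frac{\omega(\ell)}\rho,\qquad e^\lambda\partial_u\phi_m=\frac{\omega(\ell)}\rho\,\mu,\qquad\text{where }\ \mu:=e^{-\sigma}\Big(1-\frac{\rho\,G(\sigma)\,\omega(\ell)}{\ell+H}\Big).$$
By (2), $0\le G(\sigma)\omega(\ell)\le1$. By (1), $\rho+1\le\ell+H$. Therefore
$$\frac{e^{-\sigma}}{\rho+1}\le\mu\le1.\tag{7}$$
Write $y_+:=\max\{y,0\}$. Since $z_j<z_i$,
$$\nabla\phi_m\cdot(X_i-X_j)=\frac{\omega(\ell)}\rho\int_{z_j}^{z_i}(\mu A'+B')\,\mathrm dz\ \le\ \frac{\omega(\ell)}\rho\,J,\qquad J:=\int_{\mathbb R}(\mu A'+B')_+\,\mathrm dz.$$
As $\omega(\ell)\le\omega(\lambda)$, it suffices to show that $J\le\rho$.

The range $z<-1$ contributes nothing to $J$, and the range $|z|<1$ contributes $2\mu\le2$. For $z>1$, the integrand is at most $\eta(z)/z+(1/z-\mu\eta(z))_+$. Hence
$$J\le3+\int_1^\infty\big(1/z-\mu\eta(z)\big)_+\,\mathrm dz.\tag{8}$$
We show that the last integrand vanishes when $y:=\ln z\ge\rho-3$. Since $\rho+1\le13(1+\sigma)$ and $\ln13<3$, we have $3\ln(\rho+1)\le\rho-3-\sigma$. The function $y-2\ln(1+y)$ is increasing for $y\ge1$. So, for $y\ge\rho-3$,
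$$\ln\big(z\eta(z)\big)=y-2\ln(1+y)\ \ge\ \rho-3-2\ln(\rho+1)\ \ge\ \sigma+\ln(\rho+1)\ \ge\ \ln(1/\mu),$$
where the last step uses (7). Thus $\mu\eta(z)\ge1/z$ in this range. The integral in (8) is therefore at most $\int_1^{e^{\rho-3}}\mathrm dz/z=\rho-3$, and $J\le\rho$.

If $r<-e^\lambda$, the same computation with $\ell:=\ln|r|$ produces the integrand $\mu A'-B'$. Since $A'$ is even and $B'$ is odd, its positive part again has integral $J$. □

*Proof of Lemma 3.4.* Given a stack, consider the Lipschitz vector field
$$X:=\sum_{j=1}^k(\tau_j-\tau_{j-1})X_j.$$
Its coefficients are non-negative and add up to $\delta$. We bound its divergence from below and its outward flux from above.

*Divergence.* By Rademacher's theorem, the functions $\tau_i$ and $\phi_m$ are differentiable almost everywhere. Fix an interior point $p=(u,\lambda)$ at which they are all differentiable and at which (6) and Claim 3.1 hold. At $p$,
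$$\operatorname{div}X=\delta+\sum_{i=1}^{k-1}\nabla\tau_i\cdot(X_i-X_{i+1}).\tag{9}$$
If $\tau_i(p)\in\{0,\delta\}$, then $p$ is an extremum of $\tau_i$, so $\nabla\tau_i(p)=0$. The remaining indices split into $N(p)$ blocks of consecutive indices, according to the value of $\tau_i(p)$.

Let $\{i,\dots,j-1\}$ be one such block. For $i'$ in the block, the non-negative function $\tau_{i'}-\tau_i$ vanishes at $p$. Hence $\nabla\tau_{i'}(p)=\nabla\tau_i(p)$. The terms of the block in (9) thus telescope to $\nabla\tau_i\cdot\xi$, where $\xi:=X_i(p)-X_j(p)$. Apply (S2) to $p$ and $p+\epsilon\xi$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Together with Claim 3.1, this gives
$$-\nabla\tau_i\cdot\xi\le\max\Big\{0,\ \max_m\nabla\phi_m\cdot\xi\Big\}\le\omega(\lambda).$$
Summing over the blocks, we get
$$\operatorname{div}X\ge\delta-\omega(\lambda)N(p)\qquad\text{almost everywhere.}\tag{10}$$

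*Flux.* On the top side of $\Omega$, the outward component of $X_j$ is $-B(z_j)\le0$.

On the bottom side, the outward component of $X_j$ is $B(u-a_j)$. If $a_i<u<a_{i+1}$, then by (S1) and (S3) only $X_i$ and $X_{i+1}$ can have non-zero coefficients. For these two indices, $|u-a_j|\le2e^H$. By (5), the flux through the bottom is at most $\delta W(H+2)$.

On the two vertical sides, $|z_j|\le We^{-\lambda}$. By (5), the flux through each of them is at most
$$\delta\int_0^\Lambda e^\lambda\Big(1+\int_1^{We^{-\lambda}}\eta(z)\,\mathrm dz\Big)\mathrm d\lambda\ \le\ \delta\Big(W+\int_1^W\eta(z)\frac Wz\,\mathrm dz\Big)\ \le\ 2\delta W.$$

The total outward flux is therefore at most $\delta W(H+6)$. The divergence theorem holds for Lipschitz fields on a rectangle, by Fubini's theorem and the fundamental theorem of calculus. Integrating (10) gives
$$\delta W\Lambda-\int_\Omega\omega N\le\delta W(H+6),$$
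as required. □

We can now compare the two optima.

*Proof of Theorem 3.1.* Lemmas 3.1 and 3.2 give
$$\alpha_k\ge\frac{(2Y-\delta)(\ln k-6)}{I}.$$
Here $2Y-\delta=2-61/\ln\ln k$. To bound $I$, we use the standard estimate $\int_2^K\mathrm dy/\ln y=\frac K{\ln K}\big(1+O(1/\ln K)\big)$ with $K=\Lambda+H=\ln k+O(\sqrt{\ln k})$. It yields
$$I=\int_H^{\Lambda+H}\frac{\mathrm dy}{\ln y}\le\frac{\ln k}{\ln\ln k}\Big(1+O\Big(\frac1{\ln\ln k}\Big)\Big).$$
Hence $\alpha_k\ge2\ln\ln k-O(1)$. □

Theorems 2.1 and 3.1, together with the hardness theorem of [6], prove Theorem 1.1.

## 4 Four Terminals

Let $k=4$, and let $x$ be an optimal solution to Distance-LP. We follow the plan that [2] uses for three terminals. The algorithm takes one ball cut and completes it with minimum cuts. The analysis replaces the minimum cuts by correlated random ball cuts.

For $\theta\in[0,1)$, let
$$K:=S^{out}(\{s_1,s_2\},\theta),\qquad L:=B^{out}(\{s_1,s_2\},\theta),\qquad R:=V\setminus(K\cup L).$$
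Then $s_1,s_2\in L$ and $s_3,s_4\in R$. Let $U_\theta$ be the union of $K$, a minimum weight $s_1\to s_2$ cut in $D[L]$, and a minimum weight $s_3\to s_4$ cut in $D[R]$. By Claim 2.1, a path that avoids $K$ cannot leave $L$ once it is in $L$. Hence $U_\theta$ is feasible. The algorithm returns the lightest of the $O(|V|)$ sets $U_\theta$.

We now describe the distribution used in the analysis. Put
$$\beta:=1-e^{-1/2},\qquad c:=\Big(1+2\beta\ln\frac{1-\beta}\beta\Big)^{-1}=0.7459\ldots,$$
and define a continuous function on $[0,1]$, symmetric about $1/2$, by
$$
g(z):=\begin{cases}c/(1-z)&\text{if }0\le z\le\beta,\\ c\beta/\big(z(1-z)\big)&\text{if }\beta\le z\le1-\beta,\\ c/z&\text{if }1-\beta\le z\le1.\end{cases}
$$
Set $g:=0$ outside $[0,1]$. Let $Q(z):=\int_\beta^zg(y)\,\mathrm dy/y$ for $z\ge\beta$, and $Q(z):=0$ for $z\le\beta$. We allow the arguments $\pm\infty$.

**Claim 4.1.** *We have $\int_0^1g=1$ and $Q(1)=1$. Moreover, $\Gamma(z):=g(z)+Q(z)+Q(1-z)\le1+c$ for every $z$.*

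*Proof.* Since $-2\ln(1-\beta)=1$, direct integration gives
$$\int_0^1g=c\Big(-2\ln(1-\beta)+2\beta\ln\frac{1-\beta}\beta\Big)=1,$$
$$Q(1)=c\beta\Big(\frac1\beta-\frac1{1-\beta}+2\ln\frac{1-\beta}\beta\Big)+\frac{c\beta}{1-\beta}=1.$$
On $(1-\beta,1)$ we have $g'(z)=-g(z)/z$ and $Q(1-z)=0$. On $(\beta,1-\beta)$ we have $g'(z)=-g(z)/z+g(1-z)/(1-z)$. In both cases $\Gamma'=0$. By continuity and symmetry, $\Gamma=\Gamma(1)=1+c$ on $[0,1]$. Outside $[0,1]$, we have $\Gamma=1$. □

Integration by parts gives $\gamma:=\int_0^1Q=1-\int_\beta^1g=\int_0^\beta g$. Define a random pair $(\theta,\theta')$ as follows. Draw $\theta$ with density $g$. If $\theta>\beta$, draw $\theta'$ uniformly from $(0,\theta)$. Otherwise, draw $\theta'$ with density $Q/\gamma$ on $(0,1)$.

**Claim 4.2.** *If $z\le b$, then the measure $Z\mapsto\Pr(\theta'\in Z,\ \theta\le b)$ has density at most $Q(b)$ at $z$.*

*Proof.* The density is zero unless $z\in(0,1)$. In that case, the event $\beta<\theta\le b$ contributes $Q(b)-Q(z)$. The event $\theta\le\beta$ has probability $\gamma$, so it contributes at most $Q(z)$. □

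*Proof of Theorem 1.2.* Since $g$ is symmetric, there are random variables $\theta_1,\theta_2,\theta_3$ such that $(\theta_2,\theta_3)$ and $(1-\theta_2,1-\theta_1)$ both have the law of $(\theta,\theta')$. Let $S_i:=S^{out}(\{s_1,\dots,s_i\},\theta_i)$, and define $L$ and $R$ using the radius $\theta_2$. By Claim 2.1, the set $L\cap S_1$ is an $s_1\to s_2$ cut in $D[L]$, and $R\cap S_3$ is an $s_3\to s_4$ cut in $D[R]$. So the output of the algorithm weighs at most as much as
$$U:=S_2\cup(R\cap S_3)\cup(L\cap S_1).$$

Fix a node $v$, and write $d_i:=\mathsf{dist}_x(\{s_1,\dots,s_i\},v)$, so that $d_3\le d_2\le d_1$. First,
$$\Pr(v\in S_2)=\int_0^{x_v}g(d_2-y)\,\mathrm dy.$$
If $v\in R\cap S_3$, then $\theta_3=d_3-y$ for some $y\in[0,x_v]$, and $\theta_2\le d_2-x_v\le d_2-y$. If $v\in L\cap S_1$, then $1-\theta_1=1-d_1+y$ for some $y\in[0,x_v]$, and $1-\theta_2\le1-d_2\le 1-d_2+y$. Claim 4.2 therefore gives
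$$\Pr(v\in R\cap S_3)\le\int_0^{x_v}Q(d_2-y)\,\mathrm dy,\qquad\Pr(v\in L\cap S_1)\le\int_0^{x_v}Q(1-d_2+y)\,\mathrm dy.$$
Adding the three bounds and using Claim 4.1, we get
$$\Pr(v\in U)\le\int_0^{x_v}\Gamma(d_2-y)\,\mathrm dy\le(1+c)\,x_v.$$
Hence the output has weight at most $(1+c)\,w^Tx$, and $1+c<1.746$. □
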